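\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cb}{\bar c}

\begin{document}
\title{The Lowest Price Determines the Symmetric Equilibrium in the Unit-Demand Stahl Model with Heterogeneous Search Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper classifies the symmetric equilibria of Stahl's search model with unit demand, for any number of sellers, any minimum price and any distribution of search costs in which some consumers pay for a second visit. A consumer's cost per visit may be constant or rise as she searches. An equilibrium is determined by its lowest price. If some consumers get a second quote for free, there is exactly one symmetric equilibrium. Otherwise the symmetric equilibria form a single continuous path that ends at the monopoly price. For constant costs per visit with a regular distribution, the average price is V-shaped in the minimum price. Without regularity this fails: with three cost levels and a high valuation, a minimum price below the average market price can multiply that average by a factor of order $N/\ln N$, where $N$ is the number of sellers.
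\end{abstract}

\section{Introduction}

A legislator who wants people to drink less may forbid the sale of alcohol below some price. Stores charge different prices for the same bottle, so the limit will often fall inside the range of existing prices. Kuniavsky \cite{Kun} observed that such a law can lower prices. In the model of Stahl \cite{Stahl89}, with a share $\mu$ of shoppers and one search cost $c$ for everybody else, a minimum price of $c(1-\mu)/\mu$ supports an equilibrium in which all sellers charge it. For two and three sellers he finds that this lowers the expected price offered (EPO). For two sellers he also argues, partly from plots, that the EPO is V-shaped in the minimum price. He asks what happens with more sellers and with heterogeneous searchers.

The second question runs into a basic difficulty. To say what a minimum price does, one must know the equilibria with and without it. With one search cost there is a formula, because searchers never visit a second store. With many search costs they do search. Demand at each price then depends on the whole price distribution, and that distribution can have gaps.

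The closest earlier work is Stahl \cite{Stahl96}, who introduced the model with a general distribution of search costs and allowed elastic demand. He studied pure and mixed symmetric equilibria and showed that much depends on the distribution near zero. Shoppers rule out pure equilibria, while without them there may be a continuum. Markets with three kinds of consumers are solved by Gilgenbach \cite{Gil} and by Chen and Zhang \cite{CZ}. We know of no uniqueness theorem, and no description of all symmetric equilibria, for a general cost distribution. Nor is uniqueness an obvious guess. Dispersion encourages search and search sustains dispersion, and when consumers fix their sample size in advance this feedback does produce several equilibria (Burdett and Judd \cite{BJ}).

Price limits have also been studied in related models. Ireland \cite{Ireland} shows that with fixed consumer information a floor lowers the expected offer and leaves the average price paid unchanged. In Rhodes and Yang \cite{RY} a manufacturer chooses the floor that just removes dispersion, and consumers gain. Fershtman and Fishman \cite{FF} and Armstrong, Vickers and Zhou \cite{AVZ} show that a ceiling can raise prices by discouraging search. For one search cost, Janssen, Moraga-Gonz\'alez and Wildenbeest \cite{JMW} prove that the unregulated EPO rises with the number of sellers.

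\subsection{Results Overview}

Throughout, demand is for one unit and equilibria are symmetric. A consumer's cost per visit does not fall as she searches, and some consumers pay for their second visit. The distribution of costs is otherwise arbitrary.

Theorem \ref{main} is the main result. The equilibria under all minimum prices together form one continuous family, indexed by the lowest price offered. If some consumers have a free second visit, each minimum price selects exactly one member. In particular the unregulated market has a unique equilibrium. If nobody has a free second visit, every member is an equilibrium of the unregulated market, and there are no others.

The other two results concern constant costs per visit, with distribution $G$. Theorem \ref{regular} proves the V shape for every number of sellers when $1/(1-G)$ is convex. Both the EPO and the average price paid fall weakly as the minimum price rises, until dispersion disappears. They fall strictly if the hazard rate of $G$ is nondecreasing and unregulated prices stay below the valuation.

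Theorem \ref{example} shows that some such condition is needed. Two markets have the same prices, visits and purchases before regulation. The same minimum price lowers the average price in one, and raises it by a factor of order $N/\ln N$ in the other.

Section 2 presents the model and Section 3 the classification. Section 4 treats the effect on prices. Sections 5 and 6 discuss and summarize. The longer proofs are in the appendix.

\section{Stahl Model}

There are $N\ge2$ sellers with zero production cost. A unit mass of consumers each want one unit and value it at $M<\infty$. Prices must lie in $[P_C,M]$, where $P_C\in[0,M]$ is the minimum price. The unregulated market has $P_C=0$.

A consumer's first visit is free and her $k$-th visit costs $c_k$, where
\[
0\le c_2\le c_3\le\dots\le c_N .
\]
The vector $(c_2,\dots,c_N)$ has an arbitrary distribution in the population. Write
\[
G_k(c)=\Pr(c_k<c),\qquad G=G_2,\qquad \mu=\Pr(c_2=0).
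\]
Note the strict inequality, which makes $G_k$ left-continuous. We assume $\mu<1$.

We speak of \emph{constant costs} if $c_2=\dots=c_N$ for every consumer. This is the setting of \cite{Stahl96}, and $\mu$ is then the share of shoppers. Rising costs appear in Stiglitz \cite{Stiglitz} and Ellison and Wolitzky \cite{EW}. A cost of $M$ is never paid, so the model also covers captive consumers, as in Varian \cite{Varian}, and consumers who can reach only a few stores.

\subsection{Game Structure}

Sellers draw their prices independently from a distribution $F$. Let $X$ be such a draw, $P$ the lowest point of the support, and $\rho=F(P)$ the mass at $P$. Each consumer visits stores in a uniformly random order, with free recall. An unexpected price does not change her belief about other stores.

If her best price so far is $p$, one more visit saves her in expectation
\[
H(p)=\Ex(p-X)^+=\int_0^pF(y)\,dy .
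\]
During her search this gain never rises and the cost never falls. It is therefore optimal to make visit $k$ if and only if $c_k=0$ or $c_k<H(p)$. This rule includes the usual conventions that free visits are made and that an indifferent consumer does not pay for a visit. She buys at the cheapest store visited and breaks ties uniformly.

\subsection{Utilities and Equilibrium}

Let $Q(p)$ be $N$ times the expected sales of a seller who charges $p$, when rivals use $F$ and consumers expect $F$. Then $0\le Q\le N$ and $\int Q\,dF=1$.

\begin{definition}
A distribution $F$ on $[P_C,M]$ is a (symmetric) \emph{equilibrium} if $F$-almost every price maximizes $pQ(p)$ on $[P_C,M]$.
\end{definition}

Equilibrium prices are bounded away from zero. Fix $s\in(0,M)$ with $\Pr(c_2>s)>0$. Since $H(p)\le p$, any $p\in[s/2,s]$ has $Q(p)\ge\Pr(c_2>s)$. Either such a price is allowed or all allowed prices exceed $s$. In both cases every optimal price is at least
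\begin{equation}\label{p0}
s\Pr(c_2>s)/(2N).
\end{equation}

We use two measures of the price level,
\[
E=\Ex X,\qquad \Pi=1/\Ex(1/X).
\]
The first is the EPO. In equilibrium $pQ(p)$ is $F$-almost surely constant, and $\int Q\,dF=1$ shows that the constant is $\Pi$. So $\Pi$ is total profit, which is also the average price paid.

\begin{lemma}\label{demand}
Let $p'<p$. Let $\alpha$ be the mass of $F$ at $p$, and $\gamma$ the share of consumers with $c_2=0$ or $c_2<H(p)$. Then
\[
\gamma\alpha^{N-1}\le Q(p')-Q(p)\le N^2F(p).
\]
\end{lemma}

\begin{proof}
A seller's price does not affect whether a consumer reaches him, and a lower price makes her stop no later. So a cut loses no sale. If all rivals charge more than $p$, it also gains none. This gives the upper bound. If all rivals charge exactly $p$, a consumer counted in $\gamma$ buys from him with probability $1/N$ at $p$, and with probability at least $2/N$ at $p'$. This gives the lower bound.
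\end{proof}

\section{Minimum Price}

\begin{theorem}\label{main}
In the model of Section 2 there are a price $P_L\in(0,M]$ and distributions $F_P$, $P\in[P_L,M]$, where $F_P$ has lowest price $P$, such that for every minimum price $P_C\in[0,M]$:
\begin{itemize}
\item[(a)] If $\mu>0$, there is exactly one symmetric equilibrium. It is $F_{\max\{P_C,P_L\}}$.
\item[(b)] If $\mu=0$, the symmetric equilibria are exactly the $F_P$ with $P\ge\max\{P_C,P_L\}$.
\end{itemize}
The map $P\mapsto F_P$ is weakly continuous, and $F_P$ has no mass point above $P$. Its mass $\rho(P)$ at $P$ is nondecreasing in $P$ and positive for $P>P_L$. Its average price paid $\Pi(P)$ is such that $\Pi(P)/P$ is nonincreasing.
\end{theorem}

We treat all minimum prices at once through the following notion.

\begin{definition}
A distribution is \emph{admissible} if it is an equilibrium when the minimum price equals its own lowest price.
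\end{definition}

\begin{lemma}\label{select}
$F$ is an equilibrium under $P_C$ if and only if it is admissible, $P\ge P_C$, and either $P=P_C$ or $\mu\rho=0$.
\end{lemma}

\begin{proof}
Only deviations below $P$ need checking. If $\mu\rho>0$, a small cut is profitable by Lemma \ref{demand}. If $\rho=0$, the same lemma shows that a cut gains no sales. If $\mu=0$, every consumer stops at the first price at or below $P$, so again a cut gains no sales.
\end{proof}

\subsection{Equilibrium Condition}

For a distribution with $P>0$ define
\[
L(p)=\Pi\,\Ex\Big(\frac1X-\frac1p\Big)^+=\Pi\int_P^p\frac{F(y)}{y^2}\,dy .
\]
Let $K_k(t)=1-(1-t)^k-kt(1-t)^{k-1}$ be the probability of at least two successes in $k$ independent trials with success probability $t$. For each consumer let $\kappa(c)=1+\#\{k:c_k<c\}$, and put
\begin{equation}\label{Phi}
\Phi(c,t)=\Ex K_{\kappa(c)}(t)=\sum_{k=2}^NG_k(c)\,(k-1)t^2(1-t)^{k-2}.
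\end{equation}
The second form splits the event by the trial at which the second success occurs. The function $\Phi$ is lower semicontinuous and nondecreasing in both arguments. It is strictly increasing in $t$ when $G(c)>0$, and $\Phi(c,1)=G(c)$. With constant costs, $\Phi(c,t)=G(c)K_N(t)$.

\begin{lemma}\label{identity}
For every $F$ and every $p>P$,
\[
\Phi\big(H(p),F(p-)\big)\le\int_{y\le p}\big(Q(y)-Q(p)\big)\,dF(y)\le\Phi\big(H(p),F(p)\big).
\]
\end{lemma}

\begin{proof}
Fix a consumer and let $\kappa=\kappa(H(p))$. Before her $\kappa$-th visit she does not stop while her best price is at least $p$. From that visit on, she stops as soon as her best price is at most $p$.

Her contribution to $Q(y)$ is $\sum_{\ell=1}^N q_\ell(y)$, where $q_\ell(y)$ is the probability that she buys from a seller who charges $y$ and is $\ell$-th in her order. If $\ell>\kappa$, she reaches him only after seeing prices above $p$, and then accepts any $y\le p$. These terms are constant for $y\le p$ and cancel.

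Let $q=\sum_{\ell\le\kappa}q_\ell$. She buys from one of the first $\kappa$ sellers at a price at most $p$ exactly when one of them offers such a price. The same holds for prices below $p$. Hence
\[
\int_{y\le p}q\,dF=1-(1-F(p))^\kappa,\qquad \int_{y<p}q\,dF=1-(1-F(p-))^\kappa .
\]
One of these sellers who charges $p$ sells if the other $\kappa-1$ are all dearer, and does not sell if one is cheaper. So
\[
\kappa(1-F(p))^{\kappa-1}\le q(p)\le\kappa(1-F(p-))^{\kappa-1}.
\]
The integral of $q(y)-q(p)$ is the same over $y\le p$ and over $y<p$. It therefore lies between $K_\kappa(F(p-))$ and $K_\kappa(F(p))$. Now average over consumers.
\end{proof}

\begin{proposition}\label{char}
A distribution $F$ with support in $(0,M]$ is admissible if and only if it has no mass point above $P$ and
\begin{equation}\label{cond}
L(p)\le\Phi\big(H(p),F(p)\big)\quad\text{for all }p\in[P,M],\quad\text{with equality on the support of }F.
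\end{equation}
\end{proposition}

\begin{proof}
At $p=P$ both sides are zero. Let $F$ be admissible and $p\in(P,M]$. Then $Q(y)=\Pi/y$ almost surely and $Q(p)\le\Pi/p$. So $L(p)$ is at most the integral in Lemma \ref{identity}, with equality if $p$ is optimal. This proves the inequality. As $L(p)>0$, we get $G(H(p))>0$, and Lemma \ref{demand} rules out a mass point at $p$. Equality in \eqref{cond} thus holds almost surely, and on the whole support by lower semicontinuity.

Conversely, put $e(p)=Q(p)-\Pi/p$, so that $\int e\,dF=0$. By Lemma \ref{identity}, condition \eqref{cond} says that for $p\in(P,M]$ the value $e(p)$ is at most the $F$-average of $e$ over $[P,p]$, with equality on the support. Let $A(t)=t^{-1}\int_0^te(F^{-1}(v))\,dv$. Then $A'=0$ almost everywhere and $A(1)=0$. So $e=0$ almost surely, and hence $e\le0$ on $(P,M]$. If $\rho>0$, then $e(P)=0$. If $\rho=0$, then $Q$ is right-continuous at $P$ by Lemma \ref{demand}, so $e(P)\le0$.
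\end{proof}

It helps to index prices by search costs. For an admissible $F$ and $c\ge0$, let the reserve price $r(c)\ge P$ solve $H(r(c))=c$. It may exceed $M$. Put
\[
\tau(c)=F(r(c)),\qquad \Lambda(c)=L(r(c)),\qquad C=H(\operatorname{supp}F),\qquad \cb=\max C .
\]
The set $C$ is compact and contains $0$. The function $\tau$ is continuous, nondecreasing, locally constant off $C$ and positive for $c>0$, and $\tau(0)=\rho$. Moreover
\begin{equation}\label{ode}
r'(c)=\frac1{\tau(c)}\quad(c>0),\qquad \Lambda(c)=\int_0^c\frac{\Pi}{r(v)^2}\,dv .
\end{equation}
So $r$ is concave, and $r(c)=E+c$ for $c\ge\cb$. Condition \eqref{cond} becomes
\begin{equation}\label{eq}
\Lambda(c)\le\Phi(c,\tau(c))\quad\text{whenever }r(c)\le M,\quad\text{with equality on }C.
\end{equation}

Two consequences will be used often. First, $1-L(p)=\Pi\,\Ex\min\{1/X,1/p\}\le\Pi/p$, with equality at the highest price. Applying \eqref{cond} at $p=\min\{M,r(c)\}$ gives
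\begin{equation}\label{top}
\Pi\ge\min\{M,r(c)\}\,(1-G(c))\quad\text{for all }c\ge 0,\qquad \Pi=r(\cb)\,(1-G(\cb)).
\end{equation}
Second, $r$ lies above its chords. Replacing it by a chord in \eqref{ode} gives, for $a<b$,
\begin{equation}\label{chord}
\Lambda(b)-\Lambda(a)\le\frac{\Pi\,(b-a)}{r(a)\,r(b)},\quad\text{with equality if and only if $\tau$ is constant on }[a,b].
\end{equation}

\subsection{Uniqueness}

\begin{proposition}\label{compare}
Two distinct admissible distributions have different lowest prices. If $P_1<P_2$, then
\[
\rho_1\le\rho_2,\qquad \rho_2>0,\qquad \Pi_2/\Pi_1\le P_2/P_1 .
\]
\end{proposition}

The two distributions may cross many times and have many gaps. We define a measure of their discrepancy and show that, once large, it must be larger still at some lower search cost.

Let $u_i=r_i/\sqrt{\Pi_i}$, so that $\Lambda_i'=u_i^{-2}$. With $\{i,j\}=\{1,2\}$, define
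\[
w(c)=\max\big\{u_i(c)/u_j(c):\ \tau_i(c)\ge\tau_j(c)\big\},
\]
except that $w(0)=1$ if $\rho_1=\rho_2=0$.

\begin{lemma}\label{usc}
The function $w$ is upper semicontinuous on $[0,\infty)$.
\end{lemma}

\begin{proof}
The conditions $\tau_i\ge\tau_j$ are closed, so only the exceptional value at $0$ needs proof. It is clear if $u_1(0)=u_2(0)$. Suppose $u_i(0)>u_j(0)$. On some interval $(0,\varepsilon)$ we have $u_i>u_j$, $\Lambda_i<\Lambda_j$ and $r_j<M$. Take $c$ in it and let $a=\max(C_i\cap[0,c])$. Then $\tau_i(a)=\tau_i(c)>0$, so $a>0$. By \eqref{eq},
\[
\Phi(a,\tau_i(a))=\Lambda_i(a)<\Lambda_j(a)\le\Phi(a,\tau_j(a)).
\]
Hence $\tau_i(c)=\tau_i(a)<\tau_j(a)\le\tau_j(c)$, and $w(c)=u_j(c)/u_i(c)<1$.
\end{proof}

\begin{lemma}\label{reflect}
Suppose that $b>0$, $\tau_i(b)\ge\tau_j(b)$, $r_i(b)>r_j(b)$ and $u_i(b)>u_j(b)$. Then $w(a)>u_i(b)/u_j(b)$ for some $a\in[0,b)$.
\end{lemma}

\begin{proof}
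The derivative of $\ln(u_i/u_j)$ is $1/(\tau_ir_i)-1/(\tau_jr_j)$, which is negative near $b$. So we are done if $\tau_i\ge\tau_j$ at points arbitrarily close to $b$ on the left.

Otherwise $\tau_i<\tau_j$ just left of $b$. Then $\tau_i(b)=\tau_j(b)$, and $\tau_i(c)<\tau_i(b)$ for all $c<b$. Thus $b\in C_i$ and $r_j(b)<r_i(b)\le M$. Condition \eqref{eq} now applies to both distributions on $[0,b]$. It gives $\Lambda_i(b)\ge\Lambda_j(b)$. It also gives $\Lambda_i(a)\le\Lambda_j(a)$ for every $a\in C_j\cap[0,b)$ with $\tau_i(a)\le\tau_j(a)$. For every such $a$,
\begin{equation}\label{incr}
\Lambda_i(b)-\Lambda_i(a)\ge\Lambda_j(b)-\Lambda_j(a).
\end{equation}

If $C_j$ accumulated at $b$ from the left, \eqref{incr} would give $\Lambda_i'(b)\ge\Lambda_j'(b)$, contrary to $u_i(b)>u_j(b)$. So $C_j\cap[0,b)$ has a largest element $a$. On $[a,b]$ the function $\tau_j$ is constant and $\tau_i$ is not, and $\tau_i(a)<\tau_j(a)$. By \eqref{chord} and \eqref{incr},
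\[
\frac{b-a}{u_i(a)u_i(b)}>\Lambda_i(b)-\Lambda_i(a)\ge\Lambda_j(b)-\Lambda_j(a)=\frac{b-a}{u_j(a)u_j(b)} .
\]
Therefore $w(a)=u_j(a)/u_i(a)>u_i(b)/u_j(b)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{compare}]
For this proof, label the distributions so that $\lambda=\Pi_2/\Pi_1\ge1$. If $F_2$ is a point mass, then $P_1\le\Pi_1\le\Pi_2=P_2$, with $P_1=P_2$ only if $F_1=F_2$, and all claims follow. So let $\cb_2>0$. We first show that $\sup w>\sqrt\lambda$.

Suppose $\lambda>1$ and take $b=\cb_2$. By \eqref{top}, $\min\{M,r_1(b)\}\le r_2(b)/\lambda<M$. Hence $r_2(b)\ge\lambda r_1(b)$, that is, $u_2(b)/u_1(b)\ge\sqrt\lambda$. Since $\tau_2(b)=1$, Lemma \ref{reflect} applies and gives $\sup w>\sqrt\lambda$.

Suppose $\lambda=1$ and $w\le1$ everywhere. For $c>0$, $\tau_i\ge\tau_j$ then implies $r_i\le r_j$. By \eqref{ode}, $(r_1-r_2)^2$ is nondecreasing. For large $c$ we have $\tau_1=\tau_2=1$, so $r_1=r_2$ there, and hence everywhere. This contradicts $F_1\ne F_2$.

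As $c\to\infty$ we have $r_1/r_2\to1$, so $w\to\sqrt\lambda$. By Lemma \ref{usc}, $w$ attains its maximum at some $b$. Since $w(b)>\sqrt\lambda\ge1$, this is not the exceptional value. So for some $i\neq j$ we have $\tau_i(b)\ge\tau_j(b)$ and $w(b)=u_i(b)/u_j(b)$, and
\[
\frac{r_i(b)}{r_j(b)}>\sqrt{\lambda\,\Pi_i/\Pi_j}=\max\{1,\Pi_i/\Pi_j\}.
\]
Lemma \ref{reflect} rules out $b>0$. Hence $b=0$. This means that $P_i/P_j>\max\{1,\Pi_i/\Pi_j\}$, that $\rho_i\ge\rho_j$, and that the two masses are not both zero.
\end{proof}

Existence is supplied by the next proposition, which is proved in the appendix.

\begin{proposition}\label{exist}
An equilibrium exists under every minimum price. The lowest prices of admissible distributions form an interval $[P_L,M]$ with $P_L>0$, and the admissible distribution depends continuously on its lowest price.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
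Let $F_P$ be the admissible distribution with lowest price $P$. Propositions \ref{char}, \ref{compare} and \ref{exist} give the stated properties of the family, and Lemma \ref{select} gives (b). Let $\mu>0$. By Lemma \ref{select}, an equilibrium $F_P$ has $P=P_C$ or $\rho(P)=0$, and the latter forces $P=P_L$. Since $P\ge\max\{P_C,P_L\}$, equality holds. An equilibrium exists, so (a) follows.
\end{proof}

\section{Effect on Prices}

In this section costs are constant. Let $E(P)$ be the EPO of $F_P$. By Theorem \ref{main} there is a threshold $P^*\in[P_L,M]$ such that $F_P$ is a point mass exactly when $P\ge P^*$. From there on, $\Pi(P)=E(P)=P$. In the model of \cite{Kun} with large $M$, the threshold is $c(1-\mu)/\mu$. The question is what happens between $P_L$ and $P^*$.

\subsection{Lower Prices}

\begin{definition}
Let $\varphi=1/(1-G)$ on $(0,\infty)$, with the value $+\infty$ allowed. We call $G$ \emph{regular} if $\varphi$ is convex. It has a \emph{nondecreasing hazard rate} if $\ln\varphi$ is convex.
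\end{definition}

The first condition is the regularity of Myerson \cite{Myerson}, and the second implies it. Neither restricts the share of shoppers. The second holds if positive costs are uniform, exponential, or concentrated at one point.

\begin{theorem}\label{regular}
Suppose that costs are constant and $G$ is regular. Then $\Pi(P)$ and $E(P)$ are nonincreasing on $[P_L,P^*]$. If $G$ has a nondecreasing hazard rate and the highest price of $F_{P_L}$ is below $M$, both are strictly decreasing there.
\end{theorem}

The proof is in the appendix. Since $\Pi(P)=E(P)=P$ for $P\ge P^*$, we obtain the following.

\begin{corollary}\label{interval}
Suppose that $\mu>0$, costs are constant with a nondecreasing hazard rate, and the highest unregulated price is below $M$. Every minimum price strictly between $P_L$ and the unregulated EPO lowers the EPO. Every minimum price strictly between $P_L$ and the unregulated average price paid lowers that average.
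\end{corollary}

For two sellers and one positive search cost, the statement about the EPO is the one made in \cite{Kun}.

\subsection{Example with Higher Prices}

Let $M\ge N$, and put
\[
m(t)=N(1-t)^{N-1},\qquad \eta=\int_0^1\frac{m(t)}{2+m(t)}\,dt .
\]
In market A, one third of the consumers are shoppers and the rest have search cost $\eta$. In market B, the costs $0$, $\eta$ and $1$ each have share one third.

\begin{theorem}\label{example}
Without a minimum price, markets A and B have the same equilibrium. Prices fill $[2/(N+2),1]$, the average price paid is $2/3$, and only shoppers visit a second store. In market A, every minimum price in $(2/(N+2),2/3)$ lowers the average price paid. In market B, under any minimum price $P_C\le1/4$, the average price paid is at least
\[
\frac{N-1}{15\ln(1+N/2)}\;P_C .
\]
\end{theorem}

The proof is in the appendix. The bound also holds for the EPO, since $E\ge\Pi$. It is the largest possible up to a factor of order $\ln N$, because $Q\le N$ gives $\Pi(P)\le NP$ in every market.

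\section{Discussion}

Theorem \ref{main} accounts for the multiplicity in markets without shoppers. The only thing that the other equilibrium conditions leave open is the lowest price. Shoppers fix it, since they reward a seller who undercuts a mass point there. Without them nobody gains by undercutting, and any lowest price in $[P_L,M]$ sustains itself as if it were the law.

With constant costs, condition \eqref{cond} can be solved for the cost distribution:
\[
G\big(H(p)\big)=\frac{L(p)}{K_N(F(p))}\qquad\text{at every price $p>P$ in the support.}
\]
The right side depends only on $N$ and the distribution of margins. So prices reveal $G$ in closed form at every positive cost whose reserve price is offered. Theorem \ref{example} shows that the part of $G$ they do not reveal can decide the direction of a policy. In market B no seller aims at the consumers with the highest cost before regulation. A minimum price can make this worthwhile, and once many sellers do it those consumers have little to gain from search.

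\subsection{Model Relevancy}

The following assumptions matter for the results.
\begin{itemize}
\item Equilibria are symmetric. Asymmetric equilibria of the Stahl model are studied in \cite{KunAsym}, and we make no claim about them.
\item Demand is for one unit. This gives the product form of \eqref{chord}, on which Lemma \ref{reflect} depends.
\item Search is sequential and the cost per visit does not fall. This makes the one-step search rule optimal.
\item The first visit is free, so every consumer buys.
\end{itemize}

\section{Summary}

Under these assumptions a symmetric equilibrium is determined by its lowest price, whatever the distribution of search costs. With shoppers the model therefore makes one prediction for each minimum price. For constant, regular costs the prediction is the V shape proposed in \cite{Kun}. For other costs a modest minimum price can raise prices many times over, and prices, visits and purchases in the unregulated market need not tell the two cases apart.

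\subsection{Future Research}

It remains open for which elastic demand curves uniqueness survives, and what happens when sellers have different production costs. Condition \eqref{eq} may also help to determine the effect of entry, since the number of sellers enters it only through $\Phi$.

\appendix
\section{Omitted Proofs}

\subsection*{Proof of Proposition \ref{exist}}

A superscript $n$ marks objects that belong to the $n$-th term of a sequence.

\begin{lemma}\label{limit}
Let a sequence of cost distributions converge weakly to the given one. Suppose that, for the $n$-th cost distribution, either
\begin{itemize}
\item[(i)] $F^n$ is admissible, for every $n$; or
\item[(ii)] $F^n$ is an equilibrium when sellers are confined to $n+1$ equally spaced prices from $P_C<M$ to $M$, for every $n$.
\end{itemize}
Then along a subsequence $F^n$ converges weakly to an admissible $F$, and $P^n\to P$.
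\end{lemma}

\begin{proof}
In case (i), call the prices in $[P^n,M]$ allowed. The argument for \eqref{p0} bounds all supports away from zero for large $n$. Take a weakly convergent subsequence with limit $F$. Then $\Pi^n\to\Pi$ and $\limsup P^n\le P$, and $H^n\to H$ and $L^n\to L$ uniformly. By \eqref{Phi}, if $c^n\to c$ and $t^n\to t$, then
\begin{equation}\label{semi}
\Phi(c,t)\le\liminf\Phi^n(c^n,t^n)\le\limsup\Phi^n(c^n,t^n)\le\Phi(c',t)\quad\text{for every }c'>c.
\end{equation}
By Proposition \ref{char} in case (i) and Lemma \ref{identity} in case (ii), for $p>P^n$ we have
\begin{align}
L^n(p)&\le\Phi^n(H^n(p),F^n(p))&&\text{if $p$ is allowed},\label{up}\\
L^n(p)&\ge\Phi^n(H^n(p),F^n(p-))&&\text{if $p$ is in the support of $F^n$}.\label{down}
\end{align}

Suppose that $P^n<p'<p<P$ for infinitely many $n$. For these $n$ take optimal prices $y^n<p'$ and allowed prices $p^n\to p$. Then $F^n(p^n)\to0$, so $Q^n(y^n)-Q^n(p^n)\to0$ by Lemma \ref{demand}. As $Q^n(y^n)=\Pi^n/y^n$ is bounded away from zero, $p^n$ eventually earns more than $y^n$. This is impossible, so $P^n\to P$.

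Let $P<p'<p\le M$. Apply \eqref{up} at allowed prices tending to $p'$. By \eqref{semi}, $L(p')\le\Phi(H(p),F(p-))$. Letting $p'\uparrow p$ gives
\begin{equation}\label{left}
L(p)\le\Phi(H(p),F(p-))\qquad\text{for all }p\in(P,M].
\end{equation}
In particular $G(H(p))>0$ for these $p$.

Now let $p>P$ be in the support of $F$. Choose support points $p^n$ of $F^n$ with $p^n\to p$ and $F^n(p^n)\to F(p)$. The largest support point not above $p+\varepsilon^n$ will do if $\varepsilon^n\downarrow0$ slowly enough. The mass of $F^n$ at $p^n$ tends to zero. In case (i) it is eventually zero. In case (ii) this follows from Lemma \ref{demand}, because undercutting by one step is unprofitable, the step tends to zero, and $\liminf G^n(H^n(p^n))>0$.

So \eqref{down} and \eqref{semi} give $L(p)\ge\Phi(H(p),F(p))$. Compare this with \eqref{left}. Since $\Phi(H(p),\cdot)$ is strictly increasing, $F$ has no mass at $p$ and equality holds. By Proposition \ref{char}, $F$ is admissible.
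\end{proof}

\emph{Existence.} The case $P_C=M$ is trivial. Otherwise multiply each consumer's cost vector by an independent factor that is uniform on $[1-1/n,1]$. This keeps $\mu$ and removes all mass points at positive costs. Confine sellers to the grid of Lemma \ref{limit}(ii). At any distribution on the grid, almost every consumer's search rule is locally constant in that distribution. So $Q$ is continuous in it, and Kakutani's theorem gives an equilibrium $F^n$ on the grid. Let $F$ be an admissible limit.

Suppose $P>P_C$ and $\mu\rho>0$. Choose support points $p^n\to P$ with $F^n(p^n)\to\rho$. Their masses tend to zero by Lemma \ref{demand}, now with $\gamma\ge\mu$. So $F^n(p^n-)\to\rho$, and $p^n>P^n$ for large $n$. By \eqref{down} and the first term of \eqref{Phi}, $L^n(p^n)\ge\mu F^n(p^n-)^2$. In the limit $0=L(P)\ge\mu\rho^2$, a contradiction. By Lemma \ref{select}, $F$ is an equilibrium.

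\emph{Continuity.} Let $S$ be the set of lowest prices of admissible distributions. It contains $M$. By Lemma \ref{limit}(i) it is a compact subset of $(0,M]$. The same lemma and Proposition \ref{compare} show that the admissible distribution is continuous in its lowest price.

\emph{$S$ is an interval.} Let $P_L=\min S$, with admissible distribution $F_1$, and fix $P_C\in(P_L,M)$. If $\mu>0$, take an equilibrium under $P_C$. It has a mass point by Proposition \ref{compare}, so its lowest price is $P_C$ by Lemma \ref{select}.

If $\mu=0$, give a random fraction $1/n$ of consumers zero costs, and let $F^n$ be an equilibrium of that market under $P_C$. Note that $\Phi^n\ge\Phi$. Let $F_2$ be an admissible limit, and suppose that $P_2>P_C$. For large $n$ we then have $P^n>P_C$, so $\rho^n=0$.

Proposition \ref{compare} gives $\Pi_2/P_2^2<\Pi_1/P_1^2$. By \eqref{ode} there are $\theta<1$ and $\varepsilon_0>0$ such that $r_1(\varepsilon_0)\le M$ and, for large $n$,
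\[
\Lambda^n(c)\le c\,\Pi^n/(P^n)^2\le\theta\Lambda_1(c)\qquad\text{on }[0,\varepsilon_0].
\]
Fix $\varepsilon\in(0,\varepsilon_0]$ and let $a=\max(C^n\cap[0,\varepsilon])$. Then $\tau^n(a)=\tau^n(\varepsilon)>0$, so $a>0$. By \eqref{eq},
\[
\Phi(a,\tau^n(\varepsilon))\le\Phi^n(a,\tau^n(a))=\Lambda^n(a)\le\theta\Lambda_1(a)\le\theta\,\Phi(a,\tau_1(\varepsilon)).
\]
The function $\Phi(a,\cdot)$ is a nonnegative combination of $K_2,\dots,K_N$, and it is nonzero because $\Lambda_1(a)>0$. So $K_k(\tau^n(\varepsilon))\le\theta K_k(\tau_1(\varepsilon))$ for some $k\ge2$. As $F_2$ is continuous above $P_2$, we have $\tau^n(\varepsilon)\to\tau_2(\varepsilon)$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $K_k(\rho_2)\le\theta K_k(\rho_1)$ for some $k\ge2$. But $\rho_2\ge\rho_1$ and $\rho_2>0$ by Proposition \ref{compare}. This contradiction shows that $P_C=P_2\in S$. \qed

\subsection*{Proof of Theorem \ref{regular}}

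Write $K=K_N$.

\emph{Step 1: one distribution.} Let $F$ be admissible with $\cb>0$. By \eqref{top}, $\varphi(c)\ge r(c)/\Pi$ whenever $c>0$ and $r(c)\le M$, with equality at $\cb$. Since $r'(\cb)=1$,
\begin{equation}\label{slope}
\varphi'(\cb-)\le1/\Pi,\qquad\text{and}\qquad \varphi'(\cb+)\ge1/\Pi\ \text{ if }r(\cb)<M,
\end{equation}
where the right derivative may be infinite. By convexity, $\varphi$ is Lipschitz on $(0,\cb]$ with slope at most $1/\Pi$. Since $G'=\varphi'/\varphi^2$ and $\Lambda'=\Pi/r^2\ge1/(\Pi\varphi^2)$,
\begin{equation}\label{dens}
\Lambda'-G'\ge(1/\Pi-\varphi')/\varphi^2\ge0\qquad\text{almost everywhere on }(0,\cb).
\end{equation}
Also $0<\Lambda\le G$ on $(0,\cb]$. Hence $\Lambda/G$ is nondecreasing there.

Let $c\le\cb$ with $\tau(c)>\rho$. Then $a=\max(C\cap[0,c])$ is positive, and
\[
K(\tau(c))=K(\tau(a))=\Lambda(a)/G(a)\le\Lambda(c)/G(c).
\]
So \eqref{eq} holds with equality at $c$.

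From now on let $P_L\le P_1<P_2<P^*$ and $\lambda=\Pi_2/\Pi_1$. The endpoint $P^*$ follows by continuity. Since $\tau_2\ge\rho_2\ge\rho_1$, on $(0,\min\{\cb_1,\cb_2\}]$ we have
\begin{equation}\label{order}
\tau_1>\tau_2\quad\Longrightarrow\quad \Lambda_1=GK(\tau_1)\ \text{ and }\ \Lambda_1-\Lambda_2\ge G\,\big(K(\tau_1)-K(\tau_2)\big)>0 .
\end{equation}

\emph{Step 2: $\lambda\le1$, and $\lambda=1$ implies $\cb_2\ge\cb_1$.} Put $b=\cb_2$. Suppose that either $\lambda>1$, or $\lambda=1$ and $b<\cb_1$. By \eqref{top}, $\min\{M,r_1(b)\}\le r_2(b)/\lambda$. In both cases it follows that $r_1(b)<M$ and $r_2(b)\ge\lambda r_1(b)$.

In the first case too we have $b\le\cb_1$. Otherwise $r_1(\cb_1)<M$, and \eqref{slope} would give $1/\Pi_1\le\varphi'(\cb_1+)\le\varphi'(b-)\le1/\Pi_2$.

Now $\Lambda_2(b)=G(b)\ge G(b)K(\tau_1(b))\ge\Lambda_1(b)$. In the second case the middle inequality is strict. In the first case $\Lambda_2'(b)<\Lambda_1'(b)$. Either way $\Lambda_2>\Lambda_1$ just left of $b$. Let $(a,b)$ be the longest such interval, so that $\Lambda_2(a)=\Lambda_1(a)$.

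On this interval $\tau_2\ge\tau_1$ by \eqref{order}. So $r_2-\lambda r_1$ is nonincreasing there, and hence nonnegative. This gives $\Lambda_2'\le\Lambda_1'$ on $(a,b)$, which contradicts $\Lambda_2>\Lambda_1$.

\emph{Step 3: the EPO.} By \eqref{top}, $E_i=\Pi_i\varphi(\cb_i)-\cb_i$. We claim that $E_2\le\Pi_2\varphi(\cb_1)-\cb_1$. If $\cb_2\ge\cb_1$, this holds because $\varphi$ has slope at most $1/\Pi_2$ below $\cb_2$. If $\cb_2<\cb_1$, then $\lambda<1$ by Step 2, and \eqref{top} gives
\[
\min\{M,E_2+\cb_1\}\le\Pi_2\varphi(\cb_1)=\lambda r_1(\cb_1)<M ,
\]
which again proves the claim. Hence $E_2-E_1\le(\Pi_2-\Pi_1)\varphi(\cb_1)$. So $E$ is nonincreasing, and it falls strictly whenever $\Pi$ does.

\emph{Step 4: strictness.} Let $\ln\varphi$ be convex and suppose $r_1(\cb_1)<M$. The highest price does not rise from $F_1$ to $F_2$. This is clear from \eqref{top} if $\cb_2\le\cb_1$. If $\cb_2>\cb_1$, then \eqref{slope} gives
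\[
\Pi_2\varphi(\cb_2)\le\frac{\varphi(\cb_2)}{\varphi'(\cb_2-)}\le\frac{\varphi(\cb_1)}{\varphi'(\cb_1+)}\le\Pi_1\varphi(\cb_1).
\]
The assumption on $F_{P_L}$ therefore gives $r_1(\cb_1)<M$ for every $P_1<P^*$.

Suppose that $\Pi_1=\Pi_2=\Pi$. By Step 2, $\cb_2\ge\cb_1$. If this were strict, \eqref{slope} would make $\varphi$ affine with slope $1/\Pi$ in between, and $\ln\varphi$ would not be convex. So $\cb_1=\cb_2=\cb$. At $\cb$ we then have $r_1=r_2$ and $\Lambda_1=\Lambda_2=G$.

Fix $\varepsilon\in(0,\cb)$ and work on $[\varepsilon,\cb)$. Below, $\beta$ denotes positive constants that may change from line to line. We have $1/\Pi-\varphi'(c)\ge\beta(\cb-c)$ almost everywhere. This is clear if $\varphi'(\cb-)<1/\Pi$. Otherwise $\varphi(\cb)-\varphi(c)\ge\beta(\cb-c)$, and log-convexity gives $\varphi'(c)\le\varphi(c)/(\Pi\varphi(\cb))$. Integrating \eqref{dens} now yields
\[
G(c)-\Lambda_1(c)\ge\beta(\cb-c)^2 .
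\]
Where $\tau_1>\tau_2$, the left side equals $G\,(1-K(\tau_1))\le N(1-\tau_1)^{N-1}$. Moreover $K'(t)=N(N-1)t(1-t)^{N-2}$ is at least $\beta(1-\tau_1)^{N-2}$ on $[\tau_2,\tau_1]$. So \eqref{order} gives
\[
\frac1{\tau_2}-\frac1{\tau_1}\le\beta\,(\cb-c)^{-2+2/(N-1)}\,(\Lambda_1-\Lambda_2)^+ .
\]
This holds trivially where $\tau_1\le\tau_2$.

Let $d(c)=\max_{[c,\cb]}(r_1-r_2)\ge0$. Integrating \eqref{ode} back from $\cb$ gives first $\Lambda_1(c)-\Lambda_2(c)\le\beta(\cb-c)\,d(c)$, and then
\[
d(c)\le\beta\int_c^{\cb}(\cb-v)^{-1+2/(N-1)}\,d(v)\,dv .
\]
The kernel is integrable, so $d=0$ by Gronwall's inequality. As $\varepsilon$ was arbitrary, $r_2\ge r_1$ on $[0,\cb]$. The inequality is strict near $0$, so \eqref{ode} gives $\Lambda_2(\cb)<\Lambda_1(\cb)$, a contradiction. \qed

\subsection*{Proof of Theorem \ref{example}}

Since $\int_0^1m=1$ and $m(t)\le Ne^{-(N-1)t}\le N$,
\begin{equation}\label{eta}
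\frac1{N+2}\le\eta\le\frac{\ln(1+N/2)}{N-1}.
\end{equation}

\emph{No minimum price.} Let $F$ have quantile function $2/(2+m(t))$. Its highest price is $1$ and $H(1)=\eta$, so only shoppers search. For $p\le1$ we have $Q(p)=(2+m(F(p)))/3$. Thus $pQ(p)=2/3$ on the support, and it is smaller below it. A price above $1$ sells nothing in market A. In market B it has $Q=1/3$ up to $r(1)=2-\eta$, and sells nothing beyond. So $F$ is an equilibrium in both markets, and it is the only one by Theorem \ref{main}. The claim for market A follows from Corollary \ref{interval}.

\emph{Market B.} By \eqref{eta} it suffices to show that $\Pi\ge P_C/(15\eta)$. If $P_C\le2/(N+2)$, the right side is at most $2/15$ and we are done. So let the equilibrium have lowest price $P=P_C\le1/4$.

Here $G=1/3$ on $(0,\eta]$, $G=2/3$ on $(\eta,1]$ and $G=1$ beyond. By \eqref{top}, $\cb\le1$ and $3\Pi\ge\min\{M,r(1)\}$. If $r(1)>M$, then $\Pi\ge N/3\ge(N+2)/60\ge P/(15\eta)$. So assume $r(1)\le M$. Then $3\Pi\ge r(1)\ge1$. In particular $\Pi>P$, so $\rho<1$.

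Let $t_0=\tau(\eta)$. If $t_0<1$, then $\cb\in(\eta,1]$ and $3\Pi=r(\cb)\le r(1)$, so the highest price is $r(1)=3\Pi$. The price at a quantile $t>t_0$ then has $Q=(1+2m(t))/3$ and equals $3\Pi/(1+2m(t))$. Its distance from the highest price is
\begin{equation}\label{dist}
3\Pi\,\frac{2m(t)}{1+2m(t)}\le12\,\Pi\,\frac{m(t)}{2+m(t)} .
\end{equation}

Suppose first that $C$ meets $(0,\eta]$. Apply \eqref{eq} at the largest such point, then \eqref{chord}, and then $1/\Pi=\Ex(1/X)\ge t_0/r(\eta)$. This gives
\[
\frac{K_N(t_0)}3\le\Lambda(\eta)\le\frac{\Pi\eta}{P\,r(\eta)}\le\frac{\eta}{Pt_0}.
\]
Also $t_0(1-K_N(t_0))\le\int_0^1(1-K_N)=2/(N+1)\le3\eta$. Hence $t_0\le3\eta/P+3\eta$, and so $t_0+4\eta\le5\eta/P$. If $t_0=1$, this gives $P/(15\eta)\le1/3\le\Pi$. If $t_0<1$, then \eqref{dist} gives
\[
1=H(3\Pi)\le3\Pi\,(t_0+4\eta)\le15\,\Pi\eta/P ,
\]
as required.

Suppose finally that $C$ does not meet $(0,\eta]$. Then $t_0=\rho\in(0,1)$. Let $b$ be the smallest positive point of $C$, so that
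\[
r(b)=P+b/\rho=3\Pi/(1+2m(\rho)).
\]
A consumer's contribution to $\rho\,Q(P)$ is the probability that she pays $P$. This equals $\rho$ for a consumer with cost $1$, who never searches, and is at most $1$ for the others. Hence
\[
P+b/\rho\le3\Pi=3PQ(P)\le P+2P/\rho ,
\]
and $b\le2P\le1/2$. Since $m$ is decreasing, \eqref{dist} gives
\[
\tfrac12\le1-b=H(3\Pi)-H(r(b))=\Ex\big[3\Pi-\max\{X,r(b)\}\big]\le12\,\Pi\eta .
\]
So $\Pi\ge1/(24\eta)\ge P/(15\eta)$. \qed

\begin{thebibliography}{99}
\bibitem{AVZ} M. Armstrong, J. Vickers and J. Zhou, Consumer protection and the incentive to become informed, \emph{Journal of the European Economic Association} 7 (2009), 399--410.
\bibitem{BJ} K. Burdett and K. Judd, Equilibrium price dispersion, \emph{Econometrica} 51 (1983), 955--969.
\bibitem{CZ} Y. Chen and T. Zhang, Equilibrium price dispersion with heterogeneous searchers, \emph{International Journal of Industrial Organization} 29 (2011), 645--654.
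\bibitem{EW} G. Ellison and A. Wolitzky, A search cost model of obfuscation, \emph{RAND Journal of Economics} 43 (2012), 417--441.
\bibitem{FF} C. Fershtman and A. Fishman, The `perverse' effects of wage and price controls in search markets, \emph{European Economic Review} 38 (1994), 1099--1112.
\bibitem{Gil} R. Gilgenbach, On polarized prices and costly sequential search, working paper, Southern Methodist University, 2009.
\bibitem{Ireland} N. Ireland, Regulated limits in mixed strategy oligopoly equilibria, working paper, University of Warwick, 2005.
\bibitem{JMW} M. Janssen, J. L. Moraga-Gonz\'alez and M. Wildenbeest, Truly costly sequential search and oligopolistic pricing, \emph{International Journal of Industrial Organization} 23 (2005), 451--466.
\bibitem{Kun} S. Kuniavsky, Minimum price in search model, arXiv:1402.0410, 2014.
\bibitem{KunAsym} S. Kuniavsky, Asymmetric equilibria in Stahl search model, in \emph{Contributions to Game Theory and Management}.
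\bibitem{Myerson} R. Myerson, Optimal auction design, \emph{Mathematics of Operations Research} 6 (1981), 58--73.
\bibitem{RY} A. Rhodes and Y. Yang, Resale price maintenance and consumer search, TSE Working Paper 25-1695, 2025.
\bibitem{Stahl89} D. Stahl, Oligopolistic pricing with sequential consumer search, \emph{American Economic Review} 79 (1989), 700--712.
\bibitem{Stahl96} D. Stahl, Oligopolistic pricing with heterogeneous consumer search, \emph{International Journal of Industrial Organization} 14 (1996), 243--268.
\bibitem{Stiglitz} J. Stiglitz, Competition and the number of firms in a market: are duopolies more competitive than atomistic markets?, \emph{Journal of Political Economy} 95 (1987), 1041--1061.
\bibitem{Varian} H. Varian, A model of sales, \emph{American Economic Review} 70 (1980), 651--659.
\end{thebibliography}

\end{document}
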